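# The Price of Non-Quadratic State Costs in Online Control with Multiple Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faw and Maguluri control a known stable linear system through $S$ noisy sensors. For costs that are quadratic in the *unobserved* state, they obtain regret $\mathcal O(\mathrm{poly}\log(S)\sqrt n)$ against the best single-sensor controller. We show that this guarantee does not extend to convex costs. On one three-dimensional system, with one known convex Lipschitz cost and IID sub-Gaussian noise with identity covariances, every controller has worst-case regret $\Omega(n/\sqrt S)$. If the sensor noises are independent standard Gaussians, rather than merely uncorrelated, the worst-case regret is still $\Omega(n/\sqrt{S\log n})$. For $2\le S\le n/\log^5 n$, we match both bounds up to constants on stable systems whose sensors split into three groups (two if $S=2$) that each measure the whole state well. The second upper bound allows independent sub-Gaussian sensor noises with unknown laws, oblivious adversarial process noise, and nonconvex costs. In that setting, costs of integer smoothness $\beta$ have minimax regret $\Theta(n(S\log n)^{-\beta/2})$ when $S\ge2$ is at most a small power of $n$.

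## 1 Introduction

A linear dynamical system observed through $S$ sensors follows

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t^{(s)}=C^{(s)}x_t+v_t^{(s)},\quad s\in[S].\tag{LDS}$$

The controller chooses $u_t$ from the measurements and never sees $x_t$. Classical LQG theory copes with this because its costs are quadratic. The expected cost of the state equals the expected cost of the Kalman estimate, plus a term that no control can change.

Online control allows an arbitrary sequence of costs $c_t$ and compares the controller with a policy class $\Pi$:

$$\mathrm{Regret}_\Pi=\sum_{t=1}^n c_t(x_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^n c_t(x_t^\pi,u_t^\pi).\tag{1}$$

Faw and Maguluri [FM26] take $\Pi$ to be the single-sensor linear controllers and prove two bounds of order $\mathrm{poly}\log(S)\sqrt n$. The first bounds (1) for quadratic costs and stochastic noise with known covariances. The second allows convex costs and adversarial noise. It evaluates the costs at a fixed state estimate, because adversarial noise can make the state unidentifiable.

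Does the first bound hold for convex costs, such as an absolute tracking error, if the noise stays stochastic? We show that it does not, and we determine the rates that replace it.

### 1.1 Our Results

Our lower bounds satisfy the system, noise and detectability assumptions of the stochastic theorem in [FM26]. They apply to all controllers, including nonlinear ones that read every sensor. Our upper bounds need a *coverage* condition (Assumption 3), which the hard instances also satisfy. Dimensions and stability parameters are treated as constants.

**Independent sensors.** With two or more independent sensors, regret can be sublinear in $n$, but only by a power of $\log n$.

**Theorem 1.1** (Informal statement of Theorems 4.1 and 4.2). *For stable systems with coverage, independent sub-Gaussian sensors and Lipschitz state costs, the minimax expected regret is $\Theta(n/\sqrt{S\log n})$ for $2\le S\le n/\log^5n$. The lower bound holds for Gaussian sensor noise and one fixed convex cost.*

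**Uncorrelated sensors.** The noise assumption of [FM26] only asks for a block-diagonal sensor covariance. Under it, no fixed number of sensors gives sublinear regret.

**Theorem 1.2** (Informal statement of Theorems 4.1′ and 4.2′). *In the same setting with sensor noises that are only uncorrelated, the minimax expected regret is $\Theta(n/\sqrt S)$ for $1\le S\le n/\log^4n$.*

**Smooth costs.** No finite amount of smoothness restores the $\sqrt n$ rate for fixed $S$. Under Assumptions 1–3 we obtain the following minimax rates, where $\gamma>0$ is a constant.

| State cost | Sensor noise | Regret | Range |
|---|---|---|---|
| Lipschitz | uncorrelated | $\Theta(n/\sqrt S)$ | $1\le S\le n/\log^4n$ |
| Lipschitz | independent | $\Theta(n/\sqrt{S\log n})$ | $2\le S\le n/\log^5n$ |
| bounded Hessian | independent | $\Theta(n/(S\log n))$ | $2\le S\le\sqrt n/\log^3n$ |
| smoothness $\beta\ge3$ | independent | $\Theta(n(S\log n)^{-\beta/2})$ | $2\le S\le n^{\gamma/\beta}$ |

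The quadratic case is also fragile. For every $S$ and $\delta>0$, there is a cost whose Hessian is everywhere within $\delta$ of $2I$ and which forces linear regret under the noise assumption of [FM26].

**Algorithm.** Algorithm 1 runs exponential weights on debiased cost estimates. One group of sensors locates the state to within $1/\sqrt S$. Near that location we approximate the cost by a sum of *real* exponentials, and a second group estimates each exponential almost without bias. This requires dividing by a moment generating function of the noise, which is always at least one. We therefore need no condition on the zeros of a characteristic function.

### 1.2 Related Works

Regret bounds for general convex costs charge the cost on an observed state [ABHKS19] or on the observations [SSH20]. Xu [Xu26] reduces fully observed control against general policy classes to learning with switching costs. Our policy update follows this pattern, with the lazy sampling of [GVW10]. Those results require the counterfactual costs to be computable, which fails here.

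The closest work in online learning is [CSS10]. It handles analytic losses using a random number of noisy copies of each instance, and shows that one copy does not suffice in general. We have a fixed number of copies and non-analytic costs, and we determine how regret depends on that number.

Our tools come from deconvolution. Logarithmic rates under known Gaussian noise, and lower bounds from high-frequency perturbations, go back to [CH88; Fan91]; see [DM13] for Wasserstein loss. Approximating a nonsmooth functional and estimating the approximant without bias is the method of [LNS99; CL11], and [HJW18] localizes it with a pilot estimate. A rate of the form $1/\sqrt{S\log n}$ appears for binomial mixtures in [VKVK19]. Learning unknown noise from replicates rests on Kotlarski's identity [Kot67; LV98]. In that model, [CGL24] removes the conditions on characteristic functions and estimates densities at rates that are powers of $\log\log n/\log n$.

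Estimation lower bounds do not by themselves give regret lower bounds. A nonlinear controller with $S$ sensors may outperform every linear single-sensor policy without learning which one is best. Our construction removes this advantage while keeping the cost convex and the covariances fixed.

## 2 Problem Setting

**System model.** The system (LDS) runs for $n\ge2$ rounds. The state, the control and each measurement have dimension at most $d$. Fix $\kappa\ge1$ and $\rho\in(0,1)$. A random vector is $\kappa$-sub-Gaussian if its projection on each unit vector has $\psi_2$-norm at most $\kappa$.

**Assumption 1** (System scaling). $\|B\|,\|C^{(s)}\|\le\kappa$, and $\|A^k\|\le\kappa\rho^k$ for all $k\ge0$.

**Assumption 2** (Noise). The stacked noises $v_t=(v_t^{(s)})_s$ are IID and mean-zero, with uncorrelated $\kappa$-sub-Gaussian blocks. The vectors $x_1,w_1,w_2,\dots$ are each $\kappa$-sub-Gaussian, and this sequence is independent of the sensor noise.

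The process noise need not be centered or IID, so any bounded sequence fixed in advance is allowed. We call the sensors *independent* if the blocks of $v_t$ are independent.

**Assumption 3** (Coverage). The sensors split into $\min\{S,3\}$ groups $\mathcal G_j$, each satisfying $J_j:=\sum_{s\in\mathcal G_j}C^{(s)\top}C^{(s)}\succeq(S/\kappa)I$.

**Control objective.** The controller knows the system matrices, $n$ and the constants. In round $t$ it sees all measurements and chooses a square-integrable $u_t$. It is then shown the function $c_t$, but not the value $c_t(x_t,u_t)$, as in [FM26]. The costs are fixed in advance and normalized so that $c_t(0)=0$.

**Definition 2.1** (Cost classes). $\mathcal F_1$ is the class of $\kappa$-Lipschitz functions of $(x,u)$. For an integer $\beta\ge2$, $\mathcal F_\beta$ is the class of $C^\beta$ functions with $\|\nabla c(0)\|\le\kappa$ and $\sup\|D^jc\|\le\kappa$ for $2\le j\le\beta$.

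**Comparator policy class.** Following [SSH20], let $x_t^{\rm nat}$ and $y_t^{{\rm nat},(s)}$ be the state and measurements under zero control. The controller can compute

$$y_t^{{\rm nat},(s)}=y_t^{(s)}-C^{(s)}\sum_{k=1}^{t-1}A^{k-1}Bu_{t-k}.$$

**Definition 2.2** (Single-sensor policies). Fix $R\ge1$. A policy $\pi\in\Pi$ consists of a sensor $s$ and matrices with $\|M_k\|\le R\rho^k$. Its trajectory is

$$u_t^\pi=\sum_{k=0}^{t-1}M_ky_{t-k}^{{\rm nat},(s)},\qquad x_t^\pi=x_t^{\rm nat}+\Delta_t^\pi,\qquad\Delta_t^\pi=\sum_{k=1}^{t-1}A^{k-1}Bu_{t-k}^\pi.$$

This class contains the benchmark $\Pi_{\sf sLDC}(R,\rho)$ of [FM26], by Claim D.1 of that paper. Our lower bounds use only static gains of norm at most one. They therefore also hold against $\Pi_{\sf sLDC}$ and its convex relaxation.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,\kappa,\rho,R,\beta$. We write

$$\sigma=S^{-1/2},\qquad q=\min\{\beta,2\},\qquad L=\log(nS),\qquad\ell_t(\pi)=c_t(x_t^\pi,u_t^\pi).$$

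## 3 Online Multi-Sensor Control Algorithm

In this section, Assumptions 1–3 hold, the sensors are independent, $S\ge2$, and $c_t\in\mathcal F_\beta$. The algorithm uses an integer degree $m\ge1$ and $N=\lceil\sqrt n\rceil$ calibration rounds.

**Phase 1: Sensor calibration.** Each group gives a least-squares estimate

$$a_t^j=J_j^{-1}\sum_{s\in\mathcal G_j}C^{(s)\top}y_t^{{\rm nat},(s)}=:x_t^{\rm nat}+\sigma z_t^j.$$

The weights $J_j^{-1}C^{(s)\top}$ have norm at most $\kappa^2/S$. The errors $z_t^j$ are therefore mean-zero, independent across groups, IID in time, and satisfy

$$\mathbb Ee^{\langle b,z_t^j\rangle}\le e^{K\|b\|^2}\quad\text{for all }b,\tag{2}$$

with a constant $K\ge1$. If $S=2$, we also set $a_t^3=0$, so that $z_t^3=-\sqrt2\,x_t^{\rm nat}$. Of this extra sequence we use only that it has bounded second moments and is independent of the other two.

For a group $i$, fix another group $j$, and let $l$ be the remaining index in $\{1,2,3\}$. The differences

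$$D_{i,t}=(a_t^j-a_t^i)/\sigma=z_t^j-z_t^i,\qquad D'_{i,t}=(a_t^j-a_t^l)/\sigma=z_t^j-z_t^l$$

are observable. To estimate $\Lambda_i(b)=\log\mathbb Ee^{\langle b,z_t^j\rangle}$, define

$$\hat\psi(b)=\frac1N\sum_{t\le N}e^{\langle b,D_{i,t}\rangle},\qquad\hat\chi(b)=\frac1N\sum_{t\le N}D'_{i,t}\big(e^{\langle b,D_{i,t}\rangle}-\hat\psi(b)\big),$$

$$\hat\Lambda_i(b)=\max\Big\{0,\int_0^1\frac{\langle b,\hat\chi(\theta b)\rangle}{\max\{1,\hat\psi(\theta b)\}}\,d\theta\Big\}.$$

**Lemma 3.1** (Calibration). *If $\|b\|^2\le dm$, then $\mathbb E|\hat\Lambda_i(b)-\Lambda_i(b)|\le e^{O(m)}/\sqrt N$.*

**Phase 2: Cost estimation.** Suppose $\pi$ uses a sensor in group $i$. Put $f(x)=c_t(x+\Delta_t^\pi,u_t^\pi)$ and $a=a_t^i$. Let $G=\nabla f(a)$ if $\beta\ge2$, and $G=0$ if $\beta=1$. The controller knows the function

$$F(\xi)=\sigma^{-q}\big(f(a+\sigma\xi)-f(a)-\sigma\langle G,\xi\rangle\big),$$

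and the true counterfactual cost is

$$\ell_t(\pi)=f(a)-\sigma\langle G,z_t^i\rangle+\sigma^qF(-z_t^i).\tag{3}$$

**Lemma 3.2** (Real exponential approximation). *There are a set $\mathcal B$ of at most $(m+1)^d$ vectors with $\|b\|^2\le dm$, a function $\omega$, and a constant $c_0>0$ with the following properties. Every $F$ as above has coefficients $\alpha_b$, linear in $F$, such that*

$$\sum_{b\in\mathcal B}|\alpha_b|\le e^{O(m)},\qquad\Big|F(\xi)-\sum_{b\in\mathcal B}\alpha_be^{\langle b,\xi\rangle}\Big|\le\omega(\xi)\quad\text{for all }\xi.$$

*Moreover, $\mathbb E\,\omega(\xi)\lesssim\sigma^{\beta-q}m^{-\beta/2}+e^{-c_0m}$ for every random vector $\xi$ satisfying (2).*

Our estimate of (3) is

$$\tilde\ell_t(\pi)=f(a)+\sigma\langle G,D_{i,t}\rangle+\sigma^q\sum_{b\in\mathcal B}\alpha_b\exp\big(\langle b,D_{i,t}\rangle-\hat\Lambda_i(b)\big).\tag{4}$$

**Phase 3: Control policy update.** Truncate the policies after $O(\log n)$ lags and take a net of each remaining matrix ball. This gives $\mathcal N\subset\Pi$ with $\log|\mathcal N|\lesssim\log S+\log^2n\lesssim L^2$. Every policy has a neighbor in $\mathcal N$ on the same sensor with $\sum_k\|M_k-M'_k\|\le1/n$.

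> **Algorithm 1** Online control with debiased state costs
>
> **Input:** degree $m$, clipping level $\Gamma$, step size $\eta=\Gamma^{-1}\sqrt{\log|\mathcal N|/n}$.
>
> Let $p_1$ be uniform on $\mathcal N$ and draw $\pi_1\sim p_1$. For $t=1,\dots,n$:
> 1. Read the sensors, play $u_t=u_t^{\pi_t}$, and receive $c_t$.
> 2. If $t\le N$, set $\hat\ell_t=0$. Otherwise let $\hat\ell_t(\pi)$ be (4) clipped to $[-\Gamma,\Gamma]$.
> 3. Set $p_{t+1}(\pi)\propto p_t(\pi)e^{-\eta\hat\ell_t(\pi)}$.
> 4. Given $\pi_t$, draw $\pi_{t+1}$ from a maximal coupling of $p_t$ and $p_{t+1}$.

## 4 Main Results and Proof Sketch

The *hard system* has $x\in\mathbb R^3$, $u\in\mathbb R$, $A=0$, $B=0$ and $C^{(s)}=I$. We call a noise model *standard* if it has the following properties:

- The vectors $x_1,w_1,w_2,\dots$ are IID.
- The stacked noises $v_t$ are IID and independent of those vectors.
- Both laws have mean zero, identity covariance, and sub-Gaussian norm at most an absolute constant.

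These instances satisfy Assumptions 1, 2 and 4 of [FM26]. They satisfy our Assumptions 1–3 once $\kappa$ exceeds an absolute constant. The minimax rates in Section 1.1 refer to such $\kappa$ and to $d\ge3$. Define the convex Lipschitz cost

$$c^\circ(x,u)=\max\{|x[1]+u|,\ 2|x[3]|\}.$$

**Regime 1: Independent sensors.**

**Theorem 4.1.** *Let $n\ge2$ and $S\ge1$. In each case below, the same cost is used in every round and is known in advance. Every controller for the hard system suffers the stated expected regret under one of two standard noise models, both with $v_t\sim N(0,I)$.*

*(a) For $c^\circ$, the regret is $\gtrsim n/\sqrt{S\log n}$.*

*(b) For each $\delta\in(0,1]$, there is a smooth cost with $\sup\|\nabla^2c-2I\|\le\delta$ and regret $\gtrsim_\delta n/(S\log n)$.*

*(c) For each $\beta\ge2$, there is a convex cost in $\mathcal F_\beta$ with regret $\gtrsim n(S\log n)^{-\beta/2}$.*

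*The noise models, and the costs in (b) and (c), may depend on $n$ and $S$.*

**Theorem 4.2.** *Suppose Assumptions 1–3 hold, the sensors are independent, $S\ge2$, and all $c_t\in\mathcal F_\beta$. There is a constant $\gamma\in(0,1/16]$ such that Algorithm 1, with suitable $m\asymp\log n$ and $\Gamma\asymp L+\sigma^qn^{1/8}$, satisfies*

$$\mathbb E[\mathrm{Regret}_\Pi]\lesssim\frac{n}{(S\log n)^{\beta/2}}+\sqrt n\log^2(nS)+\mathbb 1\{\beta\ge3\}\frac{n^{1-\gamma}}S.$$

**Regime 2: Uncorrelated sensors.**

**Theorem 4.1′.** *If arbitrary standard noise models are allowed, then (a), (b) and (c) hold with $S$ in place of $S\log n$. The costs and the two noise models do not depend on $n$.*

A single sensor is trivially independent, so this also shows that Theorem 4.2 needs $S\ge2$.

**Theorem 4.2′.** *Suppose Assumptions 1–3 hold, $S\ge1$, and all $c_t\in\mathcal F_1$. With (4) replaced by $f(a_t^1)$ and a suitable $\Gamma\asymp L$, Algorithm 1 satisfies*

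$$\mathbb E[\mathrm{Regret}_\Pi]\lesssim n/\sqrt S+\sqrt n\log^2(nS).$$

In each range of the table in Section 1.1, the first term of the relevant upper bound dominates.

### 4.1 Proof sketch

**Hiding the median.** In half of the rounds, $x[1]=h\xi\Theta$. Here $\xi=x[2]$ is a random sign, $\Theta$ has mean zero, and $h$ is much smaller than $\sigma$. The median of $\Theta$ is positive under one noise model and negative under the other. A small linear gain on a measurement of $\xi$ saves order $h$ per round, provided it has the right sign. The remaining rounds bring the covariance up to $I$. In those rounds $x[3]$ dominates the cost, so the control cannot help.

**Ruling out other controllers.** Past measurements do not reveal the sign of the median. With Gaussian sensors, the two laws differ mainly at frequencies of order $1/h$, which the noise erases when $h\approx\sigma/\sqrt{\log n}$. With uncorrelated sensors, we swap a component between the state and the common sensor error, which permits $h\approx\sigma$. The current measurement is worth only $O(h^2/\sigma)$, however it is used. Appendix B gives the proof.

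**Bounding the estimation error.** Condition on the past and on the group that contains the policy's sensor. Then $F$ is fixed, and the other group's noise is still fresh. So (4) is unbiased up to approximation and calibration errors. Degree $m$ gives bias $\sigma^\beta m^{-\beta/2}$ and inflates the variance by $e^{O(m)}$. We take $m$ to be a small multiple of $\log n$. Appendix C gives the proof.

## Conclusion and Future Work

The state-cost guarantee of [FM26] depends on the costs being quadratic, even under stochastic noise. For convex costs of smoothness $\beta$, worst-case regret $\tilde O(\sqrt n)$ requires $\tilde\Omega(n^{1/\beta})$ sensors. For $\beta\le2$, about that many independent sensors with coverage suffice.

Several questions remain open:

- For uncorrelated sensors and $\beta\ge2$, we prove only lower bounds.
- For independent sensors and $\beta\ge3$, we prove matching bounds only for $2\le S\le n^{\gamma/\beta}$.
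- The additive term lies between $\sqrt{n\log(2S)}$ (Remark B.5) and $\sqrt n\log^2(nS)$.
- Algorithm 1 uses a net of quasi-polynomial size, and we have not tracked its dependence on the dimension.

## A Auxiliary Results

**Lemma A.1** (Jackson's theorem; [Tim63, Chapter 5]). *Consider a function on a fixed cube whose derivatives of order below $\beta$ are bounded by $1$ and are $1$-Lipschitz. It is within $O(m^{-\beta})$, in sup norm, of a polynomial of degree at most $m$ in each variable. The polynomial can be chosen linearly in the function.*

**Lemma A.2** ([CBL06, Chapter 2 and Appendix A]). *For losses in $[-\Gamma,\Gamma]$, exponential weights on $\mathcal N$ has regret at most $\log|\mathcal N|/\eta+\eta n\Gamma^2/2$. The expected maximum of $|\mathcal N|$ mean-zero martingales, each with $n$ increments bounded by $4\Gamma$, is at most $4\Gamma\sqrt{2n\log|\mathcal N|}$.*

We also use the bound $\mathrm{TV}(N(a,\lambda^2),N(0,\lambda^2))\le|a|/\lambda$.

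## B Lower Bounds: Deferred Proofs

Throughout, $Z$ is an independent standard Gaussian.

### B.1 Two pairs of hypotheses

**Lemma B.1.** *For all large $\lambda$, there is a mean-zero random variable $\zeta_\lambda$ with density $O(1)$ such that, with absolute constants,*

$$\mathbb E\zeta_\lambda^2\lesssim1,\qquad\mathbb Ee^{\zeta_\lambda^2/(4\lambda^2)}\lesssim1,\qquad\mathbb E\,\mathrm{sign}(\zeta_\lambda)\gtrsim1,$$

$$\mathrm{TV}(\zeta_\lambda+\lambda Z,\,-\zeta_\lambda+\lambda Z)\lesssim\lambda^2e^{-\lambda^2/16}.$$

*Proof.* Let $k(x)=(\sin(x/8)/(x/8))^4$. This is the characteristic function of a sum $U$ of four independent uniform variables on $[-1/8,1/8]$. Hence $k(x)\sin x=\mathbb E\sin(Wx)$, where $W=1+U\in[1/2,3/2]$. Let $\zeta'$ have density

$$p(x)=k(x)e^{-x^2/(2\lambda^2)}(1+\sin x)/N_\lambda.$$

For $\lambda\ge1$, the normalizer $N_\lambda=\int k(x)e^{-x^2/(2\lambda^2)}dx$ lies between two positive constants. Since $k(x)\lesssim(1+|x|)^{-4}$, the quantities $\sup p$, $\mathbb E\zeta'^2$ and $\mathbb Ee^{\zeta'^2/(2\lambda^2)}$ are all $O(1)$.

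By dominated convergence, as $\lambda\to\infty$,

$$\frac{N_\lambda}2\,\mathbb E\,\mathrm{sign}(\zeta')\to\int_0^\infty k(x)\sin x\,dx=\lim_{\epsilon\downarrow0}\mathbb E\int_0^\infty e^{-\epsilon x}\sin(Wx)\,dx=\mathbb E\frac1W\ge\frac23.$$

The mean of $\zeta'$ is

$$\mu=N_\lambda^{-1}\sqrt{2\pi}\,\lambda^3\,\mathbb E[We^{-W^2\lambda^2/2}]=O(\lambda^3e^{-\lambda^2/8}).$$

Next, $p(x)-p(-x)=2N_\lambda^{-1}e^{-x^2/(2\lambda^2)}\mathbb E\sin(Wx)$. The convolution of $e^{-x^2/(2\lambda^2)+\mathrm iWx}$ with the $N(0,\lambda^2)$ density has modulus $2^{-1/2}e^{-x^2/(4\lambda^2)-W^2\lambda^2/4}$. Integrating over $x$ gives

$$\mathrm{TV}(\zeta'+\lambda Z,-\zeta'+\lambda Z)\lesssim\lambda e^{-\lambda^2/16}.$$

Set $\zeta_\lambda=\zeta'-\mu$. The shift changes this distance by $O(\mu/\lambda)$ and the expected sign by $O(\mu)$. The moment bounds follow from $\zeta_\lambda^2\le2\zeta'^2+2\mu^2$. ∎

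A hypothesis, labeled $+$ or $-$, specifies independent mean-zero variables $\zeta,\tau,\tau'$, of which $\tau$ and $\tau'$ are symmetric. Let $\Theta_\pm$ have the law of $\zeta+\tau$ under hypothesis $\pm$. Let $\lambda_0$ be a large constant.

- **Pair I (Theorem 4.1).** Take $\lambda=\lambda_0\sqrt{\log n}$, $\zeta=\pm\zeta_\lambda$ and $\tau=\tau'=0$.
- **Pair II (Theorem 4.1′).** Take $\lambda=\lambda_0$. Under both hypotheses, $\zeta=4$ with probability $1/3$, and $\zeta=-2$ otherwise. Let $Q_+$ be uniform on $\{\pm3,\pm5\}$. Let $Q_-$ put mass $1/2$ on $0$ and mass $1/4$ on each of $\pm\sqrt{34}$. Under hypothesis $\pm$, take $\tau\sim Q_\pm$ and $\tau'\sim Q_\mp$.

Fix a large absolute constant $T$. Let $g:\mathbb R\to[-1,1]$ be smooth and odd, equal to $\mathrm{sign}(\theta)$ for $1/T\le|\theta|\le T$, and zero for $|\theta|\ge2T$. For all large $\lambda_0$, both pairs have the following properties, with absolute constants.

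**(P1)** The moments $\mathbb E\zeta^2$ and $\mathbb E\tau^2=\mathbb E\tau'^2$ are $O(1)$ and do not depend on the hypothesis. Also $|\tau|,|\tau'|\le6$, and $\zeta/\lambda$ is $O(1)$-sub-Gaussian. Finally, $2\mathbb E|\Theta_\pm|\le T$ and $\mathbb P(|\Theta_\pm|\le r)\lesssim r$ for all $r>0$.

**(P2)** For $\varphi\in\{\mathrm{sign},g\}$, we have $\mathbb E\varphi(\Theta_+)=-\mathbb E\varphi(\Theta_-)\gtrsim1$.

**(P3)** The law of $\tau+\tau'$ does not depend on the hypothesis. The two laws of $\zeta+\tau+\tau'+\lambda Z$ are within total variation $1/(n\lambda)$.

For Pair I, these follow from Lemma B.1. For (P2), replacing $\mathrm{sign}$ by $g$ changes the expectation by $O(1/T)$. For (P3), use $e^{-\lambda^2/32}\le1/n$ and $\lambda^3e^{-\lambda^2/32}\to0$.

For Pair II, both $Q_\pm$ have variance $17$, and $1\le|\Theta_\pm|\le10$. Direct enumeration gives $\mathbb P(\Theta_+>0)=7/12$ and $\mathbb P(\Theta_->0)=5/12$. The two laws in (P3) coincide.

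### B.2 The noise models and costs

Set $h=\sigma/\sqrt{\lambda^2+\mathbb E\tau^2}\le1/\lambda$. In each round, draw the following independently: the variables $\zeta,\tau,\tau'$, a fair bit $\iota$, uniform signs $\xi,\varepsilon,\varepsilon'$, and standard Gaussians $Z,Z_1,\dots,Z_S$. Let $\bar Z$ be the average of $Z_1,\dots,Z_S$. Define

$$x[1]=\iota h\xi\zeta+(1-\iota)a_0\varepsilon'+h\tau,\qquad x[2]=\xi,\qquad x[3]=\sqrt2(1-\iota)\varepsilon,$$

$$v^{(s)}[1]=Z_s-\bar Z+z,\qquad z=h(\tau'+\lambda Z),$$

where $a_0=(2-h^2\mathbb E\zeta^2-2h^2\mathbb E\tau^2)^{1/2}$. All other sensor noise coordinates are independent standard Gaussians. Since $A=B=0$, the law of $x$ is the law of $x_1$ and of each $w_t$.

We check that these models are standard. The vector $x$ has mean zero and covariance $I$, and it is $O(1)$-sub-Gaussian by (P1). Since $\mathbb Ez^2=1/S$, the stacked sensor noise also has covariance $I$. It is $O(1)$-sub-Gaussian because $\sqrt S\,z$ is. For Pair I it is exactly standard Gaussian.

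Besides $c^\circ$, we use the cost

$$c^\delta(x,u)=\|x\|^2+u^2+\delta'h^2g(x[1]/h)\sin(u/h).$$

Taking $\delta'$ to be a small absolute multiple of $\delta$ ensures $\|\nabla^2c^\delta-2I\|\le\delta$. In this appendix, let $q=1$ for $c^\circ$ and $q=2$ for $c^\delta$.

Define the *excess* of a control as $\mathcal E=c(x,u)-c(x,0)$. Put $\Theta=\zeta+\xi\tau$ and $\nu=\xi u/h$. By symmetry of $\tau$, the variable $\Theta$ is independent of $\xi$ and has the law of $\Theta_\pm$. When $\iota=1$,

$$\mathcal E=h\big(|\Theta+\nu|-|\Theta|\big)\ \text{ for }c^\circ,\qquad\mathcal E=h^2\big(\nu^2+\delta'g(\Theta)\sin\nu\big)\ \text{ for }c^\delta.\tag{5}$$

When $\iota=0$ and $\lambda_0$ is large, we have $1\le|x[1]|\le3/2$. Thus $g(x[1]/h)=0$ and $2|x[3]|\ge|x[1]|+1$. Since $(|u|-1)_+\le u^2$, both costs then satisfy

$$0\le\mathcal E\le u^2.\tag{6}$$

### B.3 The gain of a single-sensor policy

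**Lemma B.2.** *Under each hypothesis, some policy $u=kh\,y^{(1)}[2]$ with $|k|\le1$ has $\mathbb E\mathcal E\le-c_1h^q$. The constant $c_1>0$ depends only on $\delta$, and is absolute for $c^\circ$.*

*Proof.* For this policy, $\nu=k(1+Z')$, where $Z'$ is a standard Gaussian independent of $(\Theta,\iota)$.

For $c^\circ$, use

$$|\theta+\nu|-|\theta|\le\nu\,\mathrm{sign}(\theta)+2|\nu|\mathbb 1\{|\theta|\le|\nu|\}.$$

With (P1), (5) and (6), this gives $\mathbb E\mathcal E\le h\big(\tfrac k2\mathbb E\,\mathrm{sign}(\Theta)+O(k^2)\big)$.

For $c^\delta$, direct calculation gives

$$\mathbb E\mathcal E=h^2\big(2k^2+\tfrac{\delta'}2e^{-k^2/2}\sin(k)\,\mathbb Eg(\Theta)\big).$$

By (P2), in both cases it suffices to take a small constant $k$ with sign opposite to the hypothesis. ∎

### B.4 The gain of an arbitrary controller

**Lemma B.3.** *For every controller and every round, $\frac12(\mathbb E_+\mathcal E+\mathbb E_-\mathcal E)\ge-O(h^q/\lambda)$, with an absolute constant.*

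*Proof.* We first bound the excess from below by a function that is bounded in $\nu$. For $c^\delta$, set $e(\theta,\nu)=\delta'g(\theta)\sin\nu$. For $c^\circ$, set

$$e(\theta,\nu)=\begin{cases}\nu\,\mathrm{sign}(\theta),&|\nu|\le T,\\T-2|\theta|,&|\nu|>T.\end{cases}$$

By (5) and (6), $\mathcal E\ge\iota h^qe(\Theta,\nu)$. Moreover, $|e(\theta,\nu)|\le T+2|\theta|$. By (P1) and (P2),

$$\mathbb Ee(\Theta_+,\nu)+\mathbb Ee(\Theta_-,\nu)\ge0\quad\text{for every fixed }\nu.\tag{7}$$

Let $V$ collect $\iota,\xi,\varepsilon,\varepsilon'$, the differences $Z_s-\bar Z$, and the sensor noise in coordinates 2 and 3. The law of $V$ does not depend on the hypothesis. The measurements in a round are a function of $V$ and $x[1]+z$, and they do not depend on the controls. By (P3) and the symmetry of $\tau,\tau',Z$, the two laws of the measurements from all previous rounds are within total variation $1/\lambda$.

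Now condition on $\iota=1$. Then $\nu$ is a function of the controller's random seed, the past measurements, $V$, and

$$X=\xi(x[1]+z)/h=\Theta+\xi\tau'+\lambda\xi Z.$$

The variables $\Theta$, $\xi\tau'$ and $\xi Z$ are independent of each other and of the seed, the past and $V$. We make two replacements in $\mathbb E_\pm e(\Theta,\nu)$.

1. Replace $X$ by $\lambda\xi Z$. Conditioning on $\Theta$ and $\xi\tau'$ shows that the expectation changes by at most
$$2\,\mathbb E\big[(T+2|\Theta|)\,|\Theta+\xi\tau'|\big]/\lambda\lesssim1/\lambda.$$
2. Under hypothesis $-$, replace the law of the past by its law under hypothesis $+$. The expectation changes by at most $2\,\mathbb E[T+2|\Theta|]/\lambda\lesssim1/\lambda$.

After both replacements, $\nu$ is independent of $\Theta$ and has the same law under both hypotheses. The sum of the two expectations is then nonnegative by (7). ∎

### B.5 Proof of Theorems 4.1 and 4.1′

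The regret is at least the controller's total excess minus the total excess of any fixed policy. By Lemmas B.2 and B.3,

$$\tfrac12\big(\mathbb E_+\mathrm{Regret}_\Pi+\mathbb E_-\mathrm{Regret}_\Pi\big)\ge nh^q\big(c_1-O(1/\lambda)\big)\ge c_1nh^q/2,$$

once $\lambda_0$ is large enough in terms of $\delta$. We have $h\asymp(S\log n)^{-1/2}$ for Pair I and $h\asymp S^{-1/2}$ for Pair II. This proves (a) and (b) in both theorems.

For (c), take $\delta=1$. The gradient of $c^\delta$ vanishes at the origin, and its derivatives of order $j\ge2$ are $O(h^{2-j})$. So a constant multiple of $h^{\beta-2}c^\delta$ is a convex member of $\mathcal F_\beta$. Its regret is $\gtrsim nh^\beta$. ∎

**Remark B.4** (A cost on the state alone). For $n\ge3$, the bound of Theorem 4.1(a) also holds with a cost that does not involve $u$. Add two state coordinates, starting at zero, with

$$x_{t+1}[4]=x_t[1]+u_t,\qquad x_{t+1}[5]=x_t[3].$$

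Take $C^{(s)}=I_5$, standard Gaussian sensor noise, and the cost $\max\{|x[4]|,2|x[5]|\}$. The cost in round $t+1$ equals the value of $c^\circ$ in round $t$. A controller for the hard system with $2S$ sensors can simulate the new measurements, using its extra sensors one round late. Apply Theorem 4.1(a) with $2S$ sensors and $n-1$ rounds.

**Remark B.5** (Many sensors). A term $\sqrt{n\log(2S)}$ is unavoidable in every class $\mathcal F_\beta$. Use the hard system with Gaussian noise and $c_t=\varepsilon_tu$, where the $\varepsilon_t$ are independent uniform signs. Every controller has expected cost zero. The best of the policies $u_t=\pm y_t^{(s)}[2]$ has cost $-\max_s|X_0+X_s|$, where $X_0,\dots,X_S$ are IID $N(0,n)$. By Jensen's inequality, the expected regret is at least $\mathbb E\max_s|X_s|\gtrsim\sqrt{n\log(2S)}$.

## C Regret Bound: Deferred Proofs

### C.1 Proof of Lemma 3.1

Write $e_t=e^{\langle b,D_{i,t}\rangle}$, $\psi=\mathbb Ee_t$ and $\chi=\mathbb E[z_t^je_t]$. Jensen's inequality gives $\psi\ge1$ and $\Lambda_i\ge0$. Independence of $z_t^i$ and $z_t^j$ gives a real-argument form of Kotlarski's identity:

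$$\nabla\Lambda_i(b)=\chi/\psi.$$

Let $\bar D'$ be the average of $D'_{i,t}$ over $t\le N$. Then

$$\hat\chi-\chi=\frac1N\sum_{t\le N}\big(z_t^j(e_t-\psi)-\chi\big)-\frac1N\sum_{t\le N}z_t^l(e_t-\psi)-\bar D'(\hat\psi-\psi).$$

The first sum has IID mean-zero terms. Given the sequence $(z_t^l)_t$, the second has independent mean-zero terms. By (2) and Cauchy–Schwarz, all these terms, and $e_t$ itself, have second moment at most $e^{O(m)}$. Also $\mathbb E\|\bar D'\|^2\lesssim1$. Therefore

$$\mathbb E\|\hat\chi-\chi\|+\big(\mathbb E|\hat\psi-\psi|^2\big)^{1/2}\le e^{O(m)}/\sqrt N.$$

Because $\psi\ge1$,

$$\Big\|\frac{\hat\chi}{\max\{1,\hat\psi\}}-\frac\chi\psi\Big\|\le\|\hat\chi-\chi\|+\|\chi\|\,|\hat\psi-\psi|,$$

and $\|\chi\|\le e^{O(m)}$. Apply these bounds at $\theta b$ and integrate over $\theta\in[0,1]$. Taking the positive part cannot increase the error, since $\Lambda_i\ge0$. ∎

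### C.2 Proof of Lemma 3.2

Taylor expansion at zero gives $F=P+\sigma^{\beta-q}Q$. Here $P$ is a polynomial of degree below $\beta$ with coefficients $O(1)$. The derivatives of $Q$ of order below $\beta$ vanish at zero, and those of order $\beta-1$ are $O(1)$-Lipschitz. In particular, $|F(\xi)|\lesssim(1+\|\xi\|)^\beta$.

Let $r=\sqrt{K_0m}$, for a constant $K_0\ge1$ chosen below. Substitute $s_k=e^{\xi_k/r}$ in each coordinate. The cube $\|\xi\|_\infty\le r$ becomes the cube with sides $[1/e,e]$. A polynomial in $s$ of degree at most $m$ in each variable becomes an exponential sum. Its frequencies lie in the set $\mathcal B$ of vectors with coordinates in $\{0,1/r,\dots,m/r\}$, and these satisfy $\|b\|^2\le dm^2/r^2\le dm$.

*Inside the cube.* The function $s\mapsto r^{-\beta}Q(r\log s)$ satisfies the hypothesis of Lemma A.1, up to a constant independent of $r$. So $Q$ is approximated with error $O(r^\beta m^{-\beta})$.

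For $P(r\log s)$, replace each $\log s_k$ by its Taylor polynomial of degree $\lfloor m/\beta\rfloor$ about $\cosh1$, the midpoint of $[1/e,e]$. This series converges geometrically on the interval, with ratio $\tanh1<1$. The result has degree at most $m$ in each variable and error $O(r^\beta e^{-c_2m})$, for some $c_2\in(0,1]$.

Let $p$ be the resulting approximation of $F$. It is linear in $F$.

*Coefficients.* The polynomial $p$ is $O(r^\beta)$ on the cube, so its tensor Chebyshev coefficients are $O(r^\beta)$. By the three-term recurrence, each shifted Chebyshev polynomial of degree at most $m$ has monomial coefficients of total size $e^{O(m)}$. Hence

$$\sum_b|\alpha_b|\lesssim r^\beta e^{K_1m},$$

where $K_1$ depends only on $d$.

*Outside the cube.* We have $e^{\langle b,\xi\rangle}\le e^{m\|\xi\|_1/r}$ for all $b\in\mathcal B$. So we can take $\omega(\xi)$ to be a constant times

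$$r^\beta\big(\sigma^{\beta-q}m^{-\beta}+e^{-c_2m}\big)+\mathbb 1\{\|\xi\|_\infty>r\}\Big((1+\|\xi\|)^\beta+r^\beta e^{K_1m+m\|\xi\|_1/r}\Big).$$

If $\xi$ satisfies (2), then

$$\mathbb P(\|\xi\|_\infty>r)\le2de^{-K_0m/(4K)},\qquad\mathbb Ee^{2m\|\xi\|_1/r}\le2^de^{4Kdm/K_0}.$$

By Cauchy–Schwarz, the second part of $\omega$ has expectation

$$\lesssim r^\beta\exp\Big(m\Big(K_1+\frac{2Kd}{K_0}-\frac{K_0}{8K}\Big)\Big)\le r^\beta e^{-m}$$

for a large enough constant $K_0$. Since $r\asymp\sqrt m$, the lemma follows with $c_0=c_2/2$. ∎

### C.3 Error due to the unobserved state

Let $\mathcal H_t$ be generated by $x_1$, the entire process noise sequence, and $v_1,\dots,v_t$.

**Lemma C.1.** *There is a constant $K_2$ such that, for every $t>N$,*

$$\mathbb E\max_{\pi\in\mathcal N}\big|\mathbb E[\tilde\ell_t(\pi)-\ell_t(\pi)\mid\mathcal H_{t-1}]\big|\lesssim\sigma^\beta m^{-\beta/2}+\sigma^q\big(e^{-c_0m}+e^{K_2m}/\sqrt N\big).$$

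*Moreover, the sum over $\mathcal B$ in (4) is bounded in absolute value by a variable $U_t$ that is the same for all $\pi$ and satisfies $\mathbb EU_t^2\le e^{K_2m}$.*

*Proof.* Let $\pi$ use a sensor in group $i$. Condition on $\mathcal H_{t-1}$ and on the round-$t$ noise of group $i$. This fixes $f$, $a$, $G$, $z_t^i$, $(\alpha_b)_b$ and $\hat\Lambda_i$, while $z_t^j$ keeps its law. The conditional mean of $D_{i,t}$ is $-z_t^i$, and that of $e^{\langle b,D_{i,t}\rangle}$ is $e^{-\langle b,z_t^i\rangle+\Lambda_i(b)}$.

By (3) and (4), the conditional bias is

$$\sigma^q\Big(\sum_b\alpha_be^{-\langle b,z_t^i\rangle}e^{\Lambda_i(b)-\hat\Lambda_i(b)}-F(-z_t^i)\Big).$$

Both $\Lambda_i$ and $\hat\Lambda_i$ are nonnegative, so $|e^{\Lambda_i-\hat\Lambda_i}-1|\le e^{\Lambda_i}|\hat\Lambda_i-\Lambda_i|$. Also $\Lambda_i(b)\le Kdm$. The absolute bias is therefore at most

$$\sigma^q\Big(\omega(-z_t^i)+e^{O(m)}\sum_be^{-\langle b,z_t^i\rangle}\,|\hat\Lambda_i(b)-\Lambda_i(b)|\Big).$$

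This bound depends on $\pi$ only through $i$. Sum it over the groups and take expectations. The first claim follows from Lemmas 3.1 and 3.2, from (2), and from the independence of $z_t^i$ and $\hat\Lambda_i$.

For the second claim, take $U_t=e^{O(m)}\sum_{i,b}e^{\langle b,D_{i,t}\rangle}$ and apply (2). ∎

We now fix $m=\lceil\log n/(16K_2)\rceil$, so that $e^{K_2m}\lesssim n^{1/16}$. Let $\gamma=\min\{1/16,\ c_0/(16K_2)\}$. The bound in Lemma C.1 is then $O(\epsilon_n)$, where

$$\epsilon_n=(S\log n)^{-\beta/2}+\sigma^qn^{-\gamma}.$$

### C.4 Proof of Theorems 4.2 and 4.2′

*Norm bounds.* Let

$$Y=1+\max_{t\le n}\|x_t^{\rm nat}\|+\max_{t\le n,\,s}\|y_t^{{\rm nat},(s)}\|.$$

By stability and the triangle inequality for the $\psi_2$-norm, each vector here is $O(1)$-sub-Gaussian. A union bound gives $\mathbb P(Y>y)\lesssim nSe^{-c_3y^2}$ for a constant $c_3>0$. Hence $\mathbb EY^2\lesssim L$.

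All actual and counterfactual states and controls, and all $a_t^j$, have norm $O(Y)$. On a ball of that radius, the costs are $O(Y)$-Lipschitz. So for a constant $K_3$,

$$|\ell_t(\pi)|\le K_3Y^2,\qquad|\tilde\ell_t(\pi)|\le K_3Y^2+\sigma^qU_t.$$

Choose a constant $K_4$ with $\mathbb E(K_3Y^2-K_4L)_+\le1/n$, and set $\Gamma=K_4L+\sigma^qn^{1/8}$.

*Online learning error.* The estimates $\hat\ell_t$ do not depend on the executed controls. Given all the noise, $\pi_t$ therefore has law $p_t$. By Lemma A.2,

$$\sum_t\langle p_t,\hat\ell_t\rangle-\min_{\pi\in\mathcal N}\sum_t\hat\ell_t(\pi)\lesssim\Gamma L\sqrt n.\tag{8}$$

*Memory error.* We have $p_{t+1}\ge e^{-2\eta\Gamma}p_t$ pointwise. Given the noise, the expected number of policy switches is thus at most $2\eta\Gamma n\lesssim L\sqrt n$. Next,

$$x_t-x_t^{\pi_t}=\sum_{k=1}^{t-1}A^{k-1}B\big(u_{t-k}^{\pi_{t-k}}-u_{t-k}^{\pi_t}\big).$$

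The $k$-th term vanishes unless a switch occurred in $(t-k,t]$. Each switch therefore contributes $O(Y\sum_kk\rho^{k-1})=O(Y)$ to $\sum_t\|x_t-x_t^{\pi_t}\|$, and $O(Y^2)$ to the cost. Hence

$$\mathbb E\sum_tc_t(x_t,u_t)\le\mathbb E\sum_t\langle p_t,\ell_t\rangle+O(L^2\sqrt n).\tag{9}$$

*Discretization and calibration rounds.* Replacing $\Pi$ by $\mathcal N$ changes the benchmark by $O(Y^2)$. The first $N$ rounds contribute $O(NY^2)$. Together these cost $O(L\sqrt n)$ in expectation.

*Estimation error.* Let $\bar\ell_t$ be $\ell_t$ clipped to $[-\Gamma,\Gamma]$. By the choice of $K_4$,

$$\mathbb E\sum_t\max_\pi|\ell_t(\pi)-\bar\ell_t(\pi)|\le1.$$

For $t>N$, clipping changes the estimate by

$$\mathbb E\max_\pi|\tilde\ell_t(\pi)-\hat\ell_t(\pi)|\le\frac1n+\sigma^q\,\mathbb E(U_t-n^{1/8})_+\le\frac1n+\frac{\sigma^q\,\mathbb EU_t^2}{n^{1/8}}\lesssim\frac1n+\epsilon_n.$$

Put $r_t=\hat\ell_t-\bar\ell_t$. By these bounds and Lemma C.1,

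$$\mathbb E\max_\pi\big|\mathbb E[r_t(\pi)\mid\mathcal H_{t-1}]\big|\lesssim\epsilon_n+1/n.$$

The weights $p_t$ are $\mathcal H_{t-1}$-measurable. The variables $r_t(\pi)$ are $\mathcal H_t$-measurable and bounded by $2\Gamma$. Applying Lemma A.2 to their martingale parts gives

$$\Big|\mathbb E\sum_{t>N}\langle p_t,r_t\rangle\Big|+\mathbb E\max_\pi\sum_{t>N}r_t(\pi)\lesssim n\epsilon_n+\Gamma L\sqrt n.\tag{10}$$

*Combining the bounds.* Adding (8)–(10) and the errors from discretization, calibration rounds and clipping gives

$$\mathbb E[\mathrm{Regret}_\Pi]\lesssim n(S\log n)^{-\beta/2}+\sigma^qn^{1-\gamma}+L^2\sqrt n+\sigma^qn^{5/8}L.$$

If $S\le n$, then $L\le2\log n$ and the second term absorbs the last. If $S>n$, then $\sigma^qn^{1/8}\le1$ and the third term absorbs it. For $\beta\le2$ we have $q=\beta$, so the first term absorbs the second. This proves Theorem 4.2.

For Theorem 4.2′, uncorrelated sensors already give $\mathbb E\|z_t^1\|^2\lesssim1$. The estimate $f(a_t^1)$ differs from $\ell_t(\pi)$ by at most $\kappa\sigma\|z_t^1\|$, for every $\pi$. The argument above used independence across sensors only through Lemma C.1. It therefore applies with $U_t=0$, $\Gamma=K_4L$ and $\epsilon_n=\sigma$, and gives regret $O(n\sigma+L^2\sqrt n)$. ∎
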